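# Making one projection count: a short proof of asymptotic normality for weighted win statistics with composite survival endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Win statistics compare treated and control patients on several outcomes, taken in order of clinical priority. With right-censored outcomes, the restricted win probabilities can be estimated by inverse probability of censoring weighting or by conditional tie weighting. The main theorem of Fang and Li (2026) states that both estimators are asymptotically linear and normal. Its proof combines separate identification arguments, an expansion of an oracle U-statistic, an appeal to stochastic equicontinuity, and a functional delta method. We give a shorter, elementary proof. One conditioning argument identifies the target of both estimators at every priority level. Taylor's formula turns either estimator into an average over quadruples of individuals, and the four first-order projections of this average are the four terms of the influence function. The proof needs no stochastic equicontinuity and uses only three of the five original regularity conditions.

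## 1 Introduction

Clinical trials often measure benefit through several outcomes of unequal importance, such as death and hospitalization. Prioritized pairwise comparisons respect this ordering by consulting a less important outcome only when the more important ones fail to separate two patients (Finkelstein & Schoenfeld, 1999; Buyse, 2010; Pocock et al., 2012). Fixing a restriction time makes the resulting win probabilities free of the censoring distribution (Oakes, 2016; Mao, 2024), although their estimators must still correct for censoring. Dong et al. (2020) used inverse probability of censoring weighting (IPCW) for this purpose, and Cui et al. (2025) developed restricted-time IPCW estimators with a U-statistic representation under Kaplan–Meier weights. Fang and Li (2026) introduced conditional tie weighting (CTW), which also uses pairs whose higher priority tie is left unconfirmed.

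This note is motivated by Theorem 3.1 of Fang and Li (2026), which gives the influence function and normal limit of the IPCW and CTW estimators. All numbering and comparisons below refer to the May 2026 version of that paper. The original proof first centers the estimators, with separate calculations for the first component, the lower IPCW components, and each member of a CTW pair. It then expands the statistic with known weights, transfers the plug-in error to a population functional by stochastic equicontinuity, and differentiates that functional. The transfer is attributed to their condition (A5). As stated, however, (A5) concerns only the population functional, so this step needs a further assumption or argument. In a later regression setting, Fang et al. (2026) list equicontinuity as a condition and give sufficient conditions for it based on an asymptotically linear fit of the joint event model.

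Our contribution is to show that these stages need not be treated separately. All the kernels share one form, which is centered by conditioning on the censoring times. This form involves at most six values of the nuisance functions, so it can be linearized by ordinary calculus. A single projection then accounts for both the sampling of pairs and the estimation of weights.

The tools are classical. Projection of U- and V-statistics goes back to von Mises (1947) and Hoeffding (1948). Estimated parameters in such statistics were studied by Randles (1982), and estimated censoring weights by Datta et al. (2010). The closest precedent for our argument is Newey and McFadden (1994, Section 8), who linearize in an estimated function and use a V-statistic projection to verify equicontinuity. We apply their device to the whole estimator. Our bound on the Taylor error uses a variant of the exponential inequality of Delyon (2009). Both tools are proved below in the form needed.

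## 2 A common weighting form for restricted win statistics

### 2.1 Restricted win estimands

A trial has $n_1$ treated individuals, indexed by $i$, and $n_0$ controls, indexed by $j$, with $n=n_1+n_0$. Each individual has an arm $A$, covariates $\mathbf Z$, a censoring time $C$, and continuous latent event times $\mathbf T=(T_1,\dots,T_Q)$ in decreasing order of priority. Fix a restriction time $\tau>0$. Let $M_q=\min_{k<q}T_k$, with $M_1=\infty$. A pair reaches component $q$ when neither member has a higher priority event by $\tau$. The probability of a treated win on that component is therefore

$$
\pi_{tq}(\tau)=\Pr(M_{qi}>\tau,\ M_{qj}>\tau,\ T_{qj}<T_{qi}\wedge\tau). \tag{1}
$$

Interchanging the arms defines $\pi_{cq}(\tau)$. The target is $\boldsymbol\pi(\tau)=(\pi_t,\pi_c)^\top$, where $\pi_t=\sum_q\pi_{tq}$ and $\pi_c=\sum_q\pi_{cq}$.

### 2.2 The IPCW and conditional tie weighting estimators

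For an individual $i$, and likewise for $j$, put

$$
u_i=C_i\wedge\tau,\qquad \widetilde Y_{qi}=T_{qi}\wedge u_i,\qquad \delta_{qi}=\mathrm I\{T_{qi}\le u_i\},\qquad \overline\delta_{qi}=\prod_{k<q}(1-\delta_{ki})=\mathrm I\{M_{qi}>u_i\}.
$$

The observed record $O_{ak}$ of individual $k$ in arm $a$ consists of the covariates and all the $(\widetilde Y_q,\delta_q)$. As in Web Appendices A1 and A2 of Fang and Li (2026), the coincidences $C=T_q$ and $C=\tau$ are taken to have probability zero. For $0\le t\le u\le\tau$, define

$$
\begin{aligned}
G_a(t\mid\mathbf z)&=\Pr(C>t\mid A=a,\mathbf Z=\mathbf z),\\
\mathcal S_{q,a}(u,t\mid\mathbf z)&=\Pr(M_q>u,\ T_q>t\mid A=a,\mathbf Z=\mathbf z),\\
\mathcal F_{q,a}(u,\mathrm dt\mid\mathbf z)&=\Pr(M_q>u,\ T_q\in\mathrm dt\mid A=a,\mathbf Z=\mathbf z).
\end{aligned}
$$

For $q\ge2$, CTW uses the density $\mathcal H_{q,a}(u,t\mid\mathbf z)$ of $\mathcal F_{q,a}$ in $t$ and the conditional tie probability

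$$
\mathcal R_{ij,q}(t)=\frac{\mathcal S_{q,1}(\tau,t\mid\mathbf Z_i)}{\mathcal S_{q,1}(u_i,t\mid\mathbf Z_i)}\,
\frac{\mathcal H_{q,0}(\tau,t\mid\mathbf Z_j)}{\mathcal H_{q,0}(u_j,t\mid\mathbf Z_j)}\in[0,1].
$$

Write $J_{ij,q}=\overline\delta_{qi}\overline\delta_{qj}\,\mathrm I\{\widetilde Y_{qi}>\widetilde Y_{qj}\}\,\delta_{qj}$ and $t=\widetilde Y_{qj}$. The component win kernels are

$$
K_{ij,q}=
\begin{cases}
J_{ij,1}\big/\{G_1(t\mid\mathbf Z_i)G_0(t\mid\mathbf Z_j)\}, & q=1,\ \text{both estimators},\\[3pt]
J_{ij,q}\,\mathrm I\{u_i=u_j=\tau\}\big/\{G_1(\tau\mid\mathbf Z_i)G_0(\tau\mid\mathbf Z_j)\}, & q\ge2,\ \text{IPCW},\\[3pt]
J_{ij,q}\,\mathcal R_{ij,q}(t)\big/\{G_1(t\mid\mathbf Z_i)G_0(t\mid\mathbf Z_j)\}, & q\ge2,\ \text{CTW}.
\end{cases} \tag{2}
$$

A kernel is zero whenever its indicator is zero. The loss kernels $L_{ij,q}$ are obtained by interchanging the arms.

Fix either estimator. Let $\eta$ collect the nuisance functions it uses, with arm-specific parts $\eta_a$, true value $\eta^*$ and estimate $\widehat\eta$. With $\mathbf H(O_{1i},O_{0j};\eta)=\sum_q(K_{ij,q},L_{ij,q})^\top$, the estimator is

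$$
\widehat{\boldsymbol\pi}(\tau)=\frac1{n_1n_0}\sum_{i,j}\mathbf H(O_{1i},O_{0j};\widehat\eta).
$$

### 2.3 One formula for all kernels

Set $s(t)=\tau$ in the second case of (2), and $s(t)=t$ otherwise. Set $R(t)=\mathcal R_{ij,q}(t)$ in the third case, and $R(t)=1$ otherwise. Writing the indicators in terms of the latent times gives, almost surely,

$$
K_{ij,q}=\mathrm I\{M_{qi}>u_i,\ M_{qj}>u_j,\ T_{qj}<T_{qi}\wedge\tau\}\;R(T_{qj})\,w(T_{qj}), \tag{3}
$$

where

$$
w(t)=\frac{\mathrm I\{C_i>s(t),\ C_j>s(t)\}}{G_1\{s(t)\mid\mathbf Z_i\}\,G_0\{s(t)\mid\mathbf Z_j\}}.
$$

The event in (3) is the event in (1), with the higher priority follow-up cut short at $u_i$ and $u_j$. In expectation, $R$ extends that follow-up to $\tau$ and $w$ averages to one.

## 3 Asymptotic properties

Let $O_1$ and $O_0$ be independent generic records from the two arms, and put $\Psi(\eta)=\mathrm E\,\mathbf H(O_1,O_0;\eta)$. Fang and Li (2026) impose the following regularity conditions.

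- **(A1)** Individuals are independent and are identically distributed within each arm, and $n_1/n\to\rho\in(0,1)$.
- **(A2)** $C\perp\mathbf T\mid(A,\mathbf Z)$. For almost every covariate value, the true nuisance functions are bounded below by a constant $\epsilon>0$ on $0\le t\le u\le\tau$. These functions are the $G_a$ for IPCW, together with the $\mathcal S_{q,a}$ and $\mathcal H_{q,a}$, $q\ge2$, for CTW.
- **(A3)** $\mathbf H(O_1,O_0;\eta^*)$ has a finite second moment.
- **(A4)** For $a=0,1$, we have $\widehat\eta_a-\eta_a^*=n_a^{-1}\sum_k\kappa_a(O_{ak})+o_p(n_a^{-1/2})$, where the function-valued influence function $\kappa_a$ has mean zero and is square integrable.
- **(A5)** $\Psi$ has a Fréchet derivative $\Gamma$ at $\eta^*$, and $\Psi(\widehat\eta)-\Psi(\eta^*)-\Gamma(\widehat\eta-\eta^*)=o_p(n^{-1/2})$.

We regard $\eta$ as one real function on the disjoint union $\mathcal X$ of the domains of its entries, omitting the null set of covariates in (A2). Each $\kappa_a(o)(x)$ is jointly measurable in $(o,x)$ and is set to zero on the other arm's part of $\mathcal X$.

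The original statement of (A4) does not name a norm, but the original appendices use it to obtain uniform convergence. We therefore read it in the supremum norm $\|\cdot\|$ on $\mathcal X$, which also covers every stronger norm. Thus the remainder is uniform, $\mathrm E\,\kappa_a(O_a)(x)=0$ for each $x$, and $\mathrm E\|\kappa_a(O_a)\|^2<\infty$, with a measurable majorant in place of the norm if necessary. No tightness or functional central limit theorem is assumed. Web Appendix A3 shows that some uniformity is necessary. It also covers an arbitrary norm when equicontinuity is granted, as it is in the original proof.

**Theorem 3.1** (Fang & Li, 2026, here without (A3) and (A5))**.** *Assume (A1), (A2) and (A4). For both the IPCW and the CTW estimator, $\Psi$ has a Fréchet derivative $\Gamma$ at $\eta^*$, and*

$$
\sqrt n\{\widehat{\boldsymbol\pi}(\tau)-\boldsymbol\pi(\tau)\}
=\frac{\sqrt n}{n_1}\sum_{i=1}^{n_1}\boldsymbol\psi_1(O_{1i})+\frac{\sqrt n}{n_0}\sum_{j=1}^{n_0}\boldsymbol\psi_0(O_{0j})+o_p(1). \tag{4}
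$$

*Here $\boldsymbol\psi_a(o)=\boldsymbol\xi_a(o)+\Gamma\kappa_a(o)$, with*

$$
\boldsymbol\xi_1(o)=\mathrm E\,\mathbf H(o,O_0;\eta^*)-\boldsymbol\pi(\tau),\qquad
\boldsymbol\xi_0(o)=\mathrm E\,\mathbf H(O_1,o;\eta^*)-\boldsymbol\pi(\tau).
$$

*Consequently, $\sqrt n\{\widehat{\boldsymbol\pi}(\tau)-\boldsymbol\pi(\tau)\}\xrightarrow{d}\mathcal N(\mathbf 0,\boldsymbol\Omega)$, where*

$$
\boldsymbol\Omega=\rho^{-1}\mathrm{Var}\{\boldsymbol\psi_1(O_1)\}+(1-\rho)^{-1}\mathrm{Var}\{\boldsymbol\psi_0(O_0)\}.
$$

The proof is given in Web Appendices A1 and A2. To first order, the estimator is an average over four individuals. Two of them form the pair being compared, and two perturb its weights through (A4). Projecting on the first two gives $\boldsymbol\xi_1$ and $\boldsymbol\xi_0$, and projecting on the last two gives $\Gamma\kappa_1$ and $\Gamma\kappa_0$.

The limits for the usual summaries follow as in the original paper. Write $\mathrm{WR}=\pi_t/\pi_c$, $\mathrm{NB}=\pi_t-\pi_c$ and $\mathrm{WO}=(1+\mathrm{NB})/(1-\mathrm{NB})$.

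**Corollary 3.2.** *Suppose also that $\pi_t>0$ and $\pi_c>0$. The plug-in estimators of $\log\mathrm{WR}$, $\mathrm{NB}$ and $\log\mathrm{WO}$, centered at their targets and multiplied by $\sqrt n$, converge in distribution to $\mathcal N(0,\mathbf g^\top\boldsymbol\Omega\mathbf g)$. The respective vectors $\mathbf g$ are $(1/\pi_t,-1/\pi_c)^\top$, $(1,-1)^\top$ and $2(1-\mathrm{NB}^2)^{-1}(1,-1)^\top$.*

## 4 Discussion

The proof rests on two features of the weights. After conditioning on the censoring times, the tie probabilities cancel against the probability of the observed event. In addition, each pair uses only finitely many values of the nuisance functions, all bounded away from zero. The first feature removes the separate identification arguments. The second lets us work directly with the sample average, so that $\Psi(\widehat\eta)$ never appears. In applications, (A4) is then the only condition to verify for the fitted models.

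The projection also clarifies the form of the nuisance correction. In $\Gamma\kappa_a(o)$, the record $o$ perturbs the weights of an independent pair, and both members of that pair are averaged out; see (6). The explicit corrections displayed after Theorem 3.1 in the May 2026 version instead take $o$ to be a member of the pair, which in general gives a different quantity. This does not affect the statement of their theorem.

## Supplementary Materials

Web Appendices A1 and A2, placed after the references, contain the complete proof. Web Appendix A3 discusses other readings of the regularity conditions.

## Web Appendix A1 Proof that the kernels in (2) are unbiased

**Lemma 1.** *Under (A1) and (A2), $\Psi(\eta^*)=\boldsymbol\pi(\tau)$ for both estimators.*

*Proof.* Given $(C_i,C_j,\mathbf Z_i,\mathbf Z_j)$, the vectors $\mathbf T_i$ and $\mathbf T_j$ are independent, and each has its law given its own arm and covariates. Hence (3) gives

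$$
\begin{aligned}
\mathrm E(K_{ij,q}\mid C_i,C_j,\mathbf Z_i,\mathbf Z_j)
&=\int_{[0,\tau)}w(t)\,R(t)\,\mathcal S_{q,1}(u_i,t\mid\mathbf Z_i)\,\mathcal F_{q,0}(u_j,\mathrm dt\mid\mathbf Z_j)\\
&=\int_{[0,\tau)}w(t)\,\mathcal S_{q,1}(\tau,t\mid\mathbf Z_i)\,\mathcal F_{q,0}(\tau,\mathrm dt\mid\mathbf Z_j).
\end{aligned}
$$

When $R=\mathcal R_{ij,q}$, the second equality is the definition of $R$. When $R=1$, either $q=1$ and the first arguments are irrelevant, or $w\ne0$ forces $u_i=u_j=\tau$. The censoring times now appear only in $w$, and $\mathrm E\{w(t)\mid\mathbf Z_i,\mathbf Z_j\}=1$. Averaging over them by Tonelli's theorem leaves the conditional probability of the event in (1) given $(\mathbf Z_i,\mathbf Z_j)$. Thus $\mathrm E K_{ij,q}=\pi_{tq}(\tau)$. Summing over $q$ and interchanging the arms completes the proof. ∎

## Web Appendix A2 Proof of Theorem 3.1 and Corollary 3.2

We use the following form of the projection lemma. Let $f$ be a real function of $m$ records, the $l$th taken from arm $a_l$. Let $V_nf$ be its average over all such tuples of sampled individuals, with repetitions allowed. For independent arguments $W_1,\dots,W_m$, put $\theta=\mathrm Ef$ and $f_l(o)=\mathrm E(f\mid W_l=o)-\theta$.

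**Lemma 2.** *If (A1) holds and the terms of $V_nf$ have uniformly bounded second moments, then*

$$
V_nf=\theta+\sum_{l=1}^m\frac1{n_{a_l}}\sum_{k=1}^{n_{a_l}}f_l(O_{a_lk})+O_p(n^{-1}).
$$

*Proof.* The remainder is $V_ng$, where $g=f-\theta-\sum_lf_l(W_l)$ has conditional mean zero given any one of its independent arguments. Expand $\mathrm E(V_ng)^2$ as an average over pairs of tuples. If a pair involves at least $2m-1$ distinct individuals, then one tuple has no repetition and shares at most one individual with the other. Conditioning on the other tuple shows that the term is zero. The remaining pairs involve at most $2m-2$ individuals, so they form a fraction $O(n^{-2})$ of all pairs. Their terms are bounded by the Cauchy–Schwarz inequality. Hence $\mathrm E(V_ng)^2=O(n^{-2})$. ∎

*Proof of Theorem 3.1.* Below, $c$ denotes a constant depending only on $\epsilon$ and $Q$.

**Step 1: linearize the kernel.** For a pair of records $\mathbf o=(o_1,o_0)$, formula (2) shows that each of the $2Q$ component kernels $K$ satisfies

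$$
K(\mathbf o;\eta^*+h)=K(\mathbf o;\eta^*)\prod_l\left\{1+\frac{h(x_l)}{\eta^*(x_l)}\right\}^{\sigma_l}.
$$

There are at most six factors, each $\sigma_l$ is $\pm1$, and the points $x_l\in\mathcal X$ depend only on $\mathbf o$. Let $X(\mathbf o)$ list these points for all the component kernels, padded to length $12Q$ with a fixed point of $\mathcal X$. By (A2), $\eta^*\ge\epsilon$ and $0\le K(\mathbf o;\eta^*)\le\epsilon^{-2}$. Whenever $|h|\le\epsilon/2$ on $X(\mathbf o)$, Taylor's formula therefore gives

$$
\bigl|\mathbf H(\mathbf o;\eta^*+h)-\mathbf H(\mathbf o;\eta^*)-\mathbf D(\mathbf o)h\bigr|\le c\max_{x\in X(\mathbf o)}h(x)^2. \tag{5}
$$

Here the two coordinates of $\mathbf D(\mathbf o)h$ are the sums of $K(\mathbf o;\eta^*)\sum_l\sigma_lh(x_l)/\eta^*(x_l)$ over the win kernels and over the loss kernels. In particular, $|\mathbf D(\mathbf o)h|\le c\|h\|$. Taking expectations in (5), for bounded measurable $h$, shows that $\Psi$ has the Fréchet derivative

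$$
\Gamma h=\mathrm E\{\mathbf D(O_1,O_0)h\}. \tag{6}
$$

**Step 2: bound the Taylor error.** By (A1) and (A4), $\widehat\eta-\eta^*=\overline\kappa+e_n$, where

$$
\overline\kappa=\sum_{a,k}n_a^{-1}\kappa_a(O_{ak}),\qquad \|e_n\|=o_p(n^{-1/2}).
$$

Let $m_n$ be the maximum of $|\overline\kappa|$ over all the lists $X(O_{1i},O_{0j})$. We claim that $m_n=O_p(n^{-1/2}\log n)$.

Put $y_{ak}=\sqrt n\,\kappa_a(O_{ak})/n_a$ and $B=\sum_{a,k}\|y_{ak}\|^2$, so that $\mathrm EB=O(1)$. For every real $y$,

$$
e^{y-y^2}\le(1-y+y^2)^{-1}\le1+y+y^2,
$$

because $e^v\ge1+v$ and $(1-y+y^2)(1+y+y^2)=1+y^2+y^4$. Let $x$ be a given entry of $X(O_{1i},O_{0j})$, and condition on these two records, which fixes $x$. For the other individuals, the variables $y=\pm y_{ak}(x)$ are independent with mean zero, so $\mathrm Ee^{y-y^2}\le\exp(\mathrm E\|y_{ak}\|^2)$. For the two members of the pair, use $y-y^2\le1/4$. Multiplying these bounds gives

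$$
\mathrm E\exp\{\pm\sqrt n\,\overline\kappa(x)-B\}\le\exp(\mathrm EB+1/2)=O(1).
$$

Markov's inequality and a union bound over the $O(n^2)$ entries and the two signs yield $\Pr(\sqrt n\,m_n>B+3\log n)=O(n^{-1})$. Since $B=O_p(1)$, the claim follows.

Thus, with probability tending to one, (5) applies to all sampled pairs with $h=\widehat\eta-\eta^*$. Its right side is at most $c(m_n+\|e_n\|)^2=o_p(n^{-1/2})$. Also $|\mathbf D(\mathbf o)e_n|\le c\|e_n\|$. Averaging over the pairs gives

$$
\widehat{\boldsymbol\pi}(\tau)=\frac1{n_1n_0}\sum_{i,j}\bigl\{\mathbf H(O_{1i},O_{0j};\eta^*)+\mathbf D(O_{1i},O_{0j})\overline\kappa\bigr\}+o_p(n^{-1/2}). \tag{7}
$$

**Step 3: project once.** The average in (7) is exactly $V_n\mathbf f$ for

$$
\mathbf f(o_1,o_0,o_1',o_0')=\mathbf H(o_1,o_0;\eta^*)+\mathbf D(o_1,o_0)\{\kappa_1(o_1')+\kappa_0(o_0')\}.
$$

The bound $|\mathbf f|\le c\{1+\|\kappa_1(o_1')\|+\|\kappa_0(o_0')\|\}$ verifies the moment condition of Lemma 2, including for repeated individuals. Since $\mathbf D(o_1,o_0)$ is a finite linear combination of point evaluations, averaging over $o_a'$ removes the term in $\kappa_a$. By Lemma 1 and (6), the mean of $\mathbf f$ is therefore $\boldsymbol\pi(\tau)$, and its four projections are

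$$
\mathbf f_1=\boldsymbol\xi_1,\qquad \mathbf f_2=\boldsymbol\xi_0,\qquad \mathbf f_3=\Gamma\kappa_1,\qquad \mathbf f_4=\Gamma\kappa_0.
$$

Applying Lemma 2 to each coordinate gives (4). The projections have mean zero and finite variance, and the arms are independent. The multivariate central limit theorem and $n_1/n\to\rho$ then give the limit $\mathcal N(\mathbf 0,\boldsymbol\Omega)$. ∎

*Proof of Corollary 3.2.* Since $\pi_t,\pi_c>0$ and $\pi_t+\pi_c\le1$, we have $|\mathrm{NB}|<1$. The three summaries are thus differentiable at $\boldsymbol\pi(\tau)$ with the stated gradients, and the delta method applies. ∎

## Web Appendix A3 Other readings of the regularity conditions

**An arbitrary norm, with equicontinuity assumed.** Suppose that (A1)–(A5) hold with any norm on the nuisance functions. Suppose also that (A5) is understood to include the relation used in the original proof,

$$
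\widehat{\boldsymbol\pi}(\tau)-\frac1{n_1n_0}\sum_{i,j}\mathbf H(O_{1i},O_{0j};\eta^*)=\Psi(\widehat\eta)-\Psi(\eta^*)+o_p(n^{-1/2}).
$$

By (A4) and (A5), the right side is $\Gamma\overline\kappa+o_p(n^{-1/2})$, so (7) holds with $\Gamma$ in place of $\mathbf D$. Because $\Gamma$ is linear and continuous, $\Gamma\kappa_a$ has mean zero and finite variance, and Step 3 gives the same four projections. Under this reading, Steps 1 and 2 are unnecessary and the whole proof consists of Lemmas 1 and 2.

**Some uniformity is otherwise necessary.** Take $Q=1$ and $\pi_t>0$, and let $\mathbf Z$ be uniform on $[0,1]$ and independent of $(T_1,C)$ in each arm. Define $\widehat G_a(t\mid z)=G_a(t)/2$ if $z$ is a covariate value observed in arm $a$, and $\widehat G_a(t\mid z)=G_a(t)$ otherwise. With $\kappa_a=0$, the remainder in (A4) is almost surely zero at each fixed $(t,z)$, and it is zero in $L_2(\mathrm dt\,\mathrm dz)$. The remainder in (A5) is also zero, since $\Psi$ is unaffected by changes at finitely many covariate values. Yet every sampled kernel is multiplied by four, so $\widehat{\boldsymbol\pi}(\tau)\to4\boldsymbol\pi(\tau)$ in probability. Condition (A4) must therefore control the fitted functions at the observed data, as the uniform reading does.
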